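# Learning Soft-Margin Halfspaces in Parallel Time $\tilde O(\min\{\gamma^{-2/5},\,d^{1/3}\})$

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio (2013) asked how quickly polynomially many processors can learn a halfspace with margin $\gamma$ in $d$ dimensions. The best published bounds come from convex optimization. At constant accuracy, ball acceleration takes parallel time $\tilde O(\gamma^{-2/3})$ and interior point methods take $\tilde O(d^{1/2})$. We improve both exponents with a learner that runs in time $\tilde O(\min\{\gamma^{-2/5},d^{1/3}\})$. It outputs a single halfspace and does not need separable data: its error is at most the optimal hinge loss at margin $\gamma$ plus any fixed $\epsilon>0$. The learner gives up on a small fraction of the examples, which reduces its task to polylogarithmically many coarse moment matching problems. We solve each of these by reweighted least squares, with a new weight update that prevents the clipping errors of different iterations from aligning. For separable data, boosting makes the dependence on $1/\epsilon$ polylogarithmic.

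## 1 Background and Introduction

Most of the work in one iteration of a training algorithm can be spread over many processors, but the iterations themselves run one after another. This paper studies how much sequential computation is needed to learn a linear classifier. We are given $n$ examples $(\mathbf x_i,y_i)$, with $\mathbf x_i$ in the unit ball of $\mathbb R^d$ and $y_i\in\{+1,-1\}$. Writing $\mathbf a_i:=y_i\mathbf x_i$, the error of a weight vector is

$$
\mathrm{err}(\mathbf w):=\frac1n\,\bigl|\{i:\langle \mathbf a_i,\mathbf w\rangle\le 0\}\bigr|. \tag{1}
$$

For a margin parameter $\gamma\in(0,1]$, the usual benchmark is the best hinge loss

$$
\mathrm{OPT}_\gamma:=\min_{\|\mathbf u\|\le1}\ \frac1n\sum_{i=1}^n\max\Bigl\{0,\,1-\frac{\langle \mathbf a_i,\mathbf u\rangle}{\gamma}\Bigr\}. \tag{2}
$$

The goal is to find $\mathbf w$ with $\mathrm{err}(\mathbf w)\le\mathrm{OPT}_\gamma+\epsilon$, which is the classification guarantee of the soft-margin SVM. The data are separable with margin $\gamma$ exactly when $\mathrm{OPT}_\gamma=0$. For a distribution $\mathcal D$, we define $\mathrm{err}_{\mathcal D}$ and $\mathrm{OPT}_\gamma(\mathcal D)$ by replacing the averages with expectations.

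For separable data and constant $\epsilon$, Long and Servedio (2013) gave a learner with polynomially many processors and parallel time $\tilde O(1/\gamma)$. They asked whether polylogarithmic time is possible. Faster optimization methods have since brought the time down to

$$
\tilde O\bigl(\min\{\gamma^{-2/3},\,d^{1/2}\}\bigr) \tag{3}
$$

(Carmon et al., 2020; Lee & Sidford, 2014). Both exponents are familiar barriers in optimization. However, these methods either minimize a convex loss or satisfy every constraint, and a learner has to do neither. It may be arbitrarily wrong on an $\epsilon$ fraction of the data. We use this freedom to improve both terms of (3).

### 1.1 Main Results

We work on a PRAM and assume that coordinates are rational numbers with at most $B$ bits. The cost of arithmetic on long numbers is included in all bounds.

**Theorem 1.** *There is a deterministic algorithm which, given the examples, $\gamma$ and $\epsilon$, returns $\mathbf w$ with $\mathrm{err}(\mathbf w)\le \mathrm{OPT}_\gamma+\epsilon$. It uses $\mathrm{poly}(n,d,B,1/\epsilon,\log(1/\gamma))$ processors and parallel time*

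$$
\min\{\gamma^{-2/5},\,n^{1/3}\}\cdot \mathrm{poly}\bigl(1/\epsilon,\ \log(ndB/\gamma)\bigr).
$$

When learning from a distribution, processors may draw examples and uniform random integers in parallel.

**Corollary 2.** *Each of the following can be done with probability $1-\beta$, using $\mathrm{poly}(d,B,1/\epsilon,\log(1/\gamma),\log(1/\beta))$ processors and examples.*

*(a) For any $\mathcal D$, find $\mathbf w$ with $\mathrm{err}_{\mathcal D}(\mathbf w)\le\mathrm{OPT}_\gamma(\mathcal D)+\epsilon$ in time*
$$\min\{\gamma^{-2/5},d^{1/3}\}\cdot\mathrm{poly}\bigl(1/\epsilon,\ \log(dB/(\gamma\beta))\bigr).$$

*(b) If $\mathrm{OPT}_\gamma(\mathcal D)=0$, find a majority vote of halfspaces with error at most $\epsilon$ in time*
$$\min\{\gamma^{-2/5},d^{1/3}\}\cdot\mathrm{polylog}\bigl(dB/(\gamma\epsilon\beta)\bigr).$$

These bounds do not reach polylogarithmic time, so they are a partial answer to the question of Long and Servedio. To our knowledge they are the first with polynomially many processors to improve either exponent in (3), even for separable data and unrestricted hypotheses.

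The proof has to overcome two obstacles. First, a long Newton-type step is inaccurate on some examples. We must discard enough weight to make this harmless, while losing only $O(\epsilon)$ over the whole run. Second, each step needs a bounded function with prescribed linear moments. Least squares matches the moments but produces large spikes, and clipping the spikes spoils the match.

### 1.2 Related Work

The Perceptron makes $O(\gamma^{-2})$ sequential updates (Novikoff, 1962). Smoothing combined with acceleration needs $\tilde O(\gamma^{-1})$ iterations (Nesterov, 2005), and Long and Servedio (2013) obtain this rate in the parallel model. Higher order smoothing gives the exponent $4/5$ (Bullins, 2020), and ball acceleration gives $2/3$ (Carmon et al., 2020). Karmarkar et al. (2026a) attain $2/3$ with matrix-vector products alone; see Karmarkar et al. (2026b) for work and depth in binary classification. Lower bounds for matrix games under matrix-vector access are due to Kornowski and Shamir (2025) and Wu and Fang (2026). They do not apply to our algorithm, which inverts matrices and tolerates errors. Kamp et al. (2017) approach parallel learning with quasi-polynomially many processors.

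Our inner loop builds on width reduction (Christiano et al., 2011; Chin et al., 2013), which solves $\ell_\infty$ regression with $n$ rows to constant accuracy using $\tilde O(n^{1/3})$ linear systems. We use a variant of the thresholded reweighting of Ene and Vladu (2019), together with their energy inequality (their Lemma 4.3). This line of work supplies the exponent $1/3$ in the subproblem. Our contributions are the reduction from learning to that subproblem, and the additional update that gives the exponent $2/5$.

Several other ingredients have precedents. Zhang et al. (2011) show that a quadratic prox-function on one bounded dual variable per example yields smoothing constants independent of $n$. The same normalization keeps our energy bounded by a constant. Bounded functions with prescribed linear moments are central to the Chow parameters problem (De et al., 2014). Giving up on examples is a feature of boost-by-majority (Freund, 1995). Rescaling rows by their slacks is standard in interior point methods, and Mądry (2016) makes progress on directed flows through symmetric subproblems. Our bound on the clipping errors uses the norm recursion of the Perceptron, in a whitened geometry like that of Cesa-Bianchi et al. (2005).

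### 1.3 Notation and Paper Outline

Norms are Euclidean, except that $\|\mathbf g\|_P^2:=\mathbf g^\top P\mathbf g$. We write $t^+:=\max\{t,0\}$ and $t^-:=\max\{-t,0\}$. Given nonnegative weights $\mu_i$ of total mass *at most* one, we write $\mathbb E_\mu[X]:=\sum_i\mu_iX_i$ and drop the index $i$ inside the brackets. The notation $\tilde O$ hides factors polylogarithmic in $n,d,B$ and $1/\gamma$. Decreasing $\gamma$ cannot increase $\mathrm{OPT}_\gamma$, so we assume that $1/\gamma$ and $1/\epsilon\ge2$ are integers. Taking $\mathbf u=\mathbf 0$ in (2) shows that $\mathrm{OPT}_\gamma\le1$.

Section 2 reduces learning to moment matching, and Section 3 solves the matching problem. Section 4 accounts for parallel time and generalization. Section 5 discusses what remains open. One calculus lemma is proved in Appendix A.

## 2 Reformulating Learning as Moment Matching

The learner is built around the following subroutine, which is constructed in Section 3.

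**Proposition 3.** *Let $C\ge2$, $\nu$, $1/\eta$ and $1/\zeta$ be positive integers. Suppose we are given weights $\mu_i\ge1/\nu$ of total mass at most one, vectors $\mathbf c_i$ with $\|\mathbf c_i\|\le1$, and numbers $q_i\in[-1,1]$. With*

$$
O\bigl(C^2\eta^{-1}\min\{\zeta^{-2/5},\nu^{1/3}\}\log(2\nu)\bigr)
$$

*inversions of $d\times d$ matrices, one can compute $\mathbf v\in\mathbb R^d$ and numbers $f_i\in[-C,C]$ with the following properties, where $z_i:=\langle\mathbf c_i,\mathbf v\rangle$.*

- **(M1)** $\mathbb E_\mu[f^2]\le2$ and $\mathbb E_\mu|z-f|\le4/C$.
- **(M2)** $\mathbb E_\mu[qz]\ge0$ and $\|\mathbf v\|\le6/\zeta$.
- **(M3)** *For every $\|\mathbf u\|\le1$,* $\ \bigl|\mathbb E_\mu[(q-f)\langle\mathbf c,\mathbf u\rangle]\bigr|\le\eta\,\mathbb E_\mu|\langle\mathbf c,\mathbf u\rangle|+\zeta$.

Thus $f$ is bounded, close to a linear function, and has nearly the same linear moments as $q$.

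To see why this helps, suppose that $q\equiv1$ and that $\mathbf u$ separates the data. By (M3), multiplying each weight by $1-\delta f_i$ shrinks the weighted sum of the margins of $\mathbf u$ by roughly the factor $1-\delta$. Since $f$ is bounded, $\delta$ can be of order $1/C$. The margins span a ratio of at most $1/\gamma$, so about $C\log(1/\gamma)$ rounds should suffice. Property (M1) lets a single weight vector track these reweightings on most examples. We now make this precise, without assuming separability.

### 2.1 A Smoothed Loss

For $t\in\mathbb R$, let $s:=1+|t|$ and define

$$
\ell(t):=2t^--\ln(1+|t|),\qquad p(t):=-\ell'(t)=1-\frac{t}{1+|t|}.
$$

Direct calculation gives

$$
p(t)+p(-t)=2,\qquad p(\pm t)\ge\frac1s,\qquad p'(t)=-\frac1{s^2},\qquad s\,p(t)=1+2t^-. \tag{4}
$$

Suppose we would like to move $t$ by $s\phi$, but it actually moves by $s\tau$. The next lemma says how much weight must be given up to compensate. Its proof is in Appendix A.

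**Lemma 4.** *Let $|\phi|\le1/4$ and $\tau\in\mathbb R$. Put $t':=t+s\tau$, $\ \xi:=8|\tau-\phi|+24\phi^2$ and $\kappa:=(1-\xi)^+$. Then*

$$
\kappa\,p(t')\le p(t)-\frac\phi s,\qquad \kappa\,p(-t')\le p(-t)+\frac\phi s, \tag{5}
$$

$$
\kappa\,\bigl(\ell(t')-\ell(t)\bigr)\le s\,p(t)\,(\xi-\tau). \tag{6}
$$

### 2.2 The Learner

Set

$$
J:=\Bigl\lceil\log_2\frac2{\gamma\epsilon}\Bigr\rceil,\quad
\Lambda:=\frac{100J}{\epsilon^2},\quad
C:=\frac{100\Lambda J}{\epsilon},\quad
\delta:=\frac1{4C},\quad
K:=\frac{2\Lambda J}{\delta},
$$

$$
\eta:=\frac\epsilon\Lambda,\qquad \zeta:=\gamma\eta,\qquad \nu:=\frac n{\delta^2}. \tag{7}
$$

Note that $J\ge2$, and that $\Lambda$, $C$, $K$ and $1/\eta$ are polynomial in $J$ and $1/\epsilon$.

The learner maintains a vector $\mathbf w$, initially $\mathbf 0$, and weights $\omega_i\in[0,1]$, initially $1$. These determine

$$
t_i:=\langle\mathbf a_i,\mathbf w\rangle-\frac1\epsilon,\qquad s_i:=1+|t_i|,\qquad \mu_i:=\frac{\omega_i}n.
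$$

It performs $K$ rounds of the following form and then returns $\mathbf w$. Primes denote values after the round, and examples of weight zero are ignored.

1. Apply Proposition 3 with $\mathbf c_i:=\mathbf a_i/s_i$ and $q_i:=s_ip(t_i)/\Lambda$, obtaining $\mathbf v$ and $f$.
2. Let $\mathbf w'$ be $\mathbf w+\delta\mathbf v$ with each coordinate rounded to a nearest multiple of $\delta^2/d$.
3. Put $\tau_i:=(t_i'-t_i)/s_i$ and $\xi_i:=8|\tau_i-\delta f_i|+24\delta^2f_i^2$. Let $\omega_i'$ be $\omega_i(1-\xi_i)^+$ rounded down to a multiple of $\delta^2$.
4. If $1+2(t_i')^->\Lambda$, reset $\omega_i':=0$.

The call in step 1 is valid. Positive weights satisfy $\mu_i\ge\delta^2/n=1/\nu$. By (4) we have $q_i=(1+2t_i^-)/\Lambda$. This lies in $(0,1]$ initially, and step 4 keeps it there.

The rounding in step 2 has norm at most $\delta^2$, so $|\tau_i-\delta z_i|\le\delta^2$. Since $4/C=16\delta$, properties (M1) and (M2) give

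$$
\mathbb E_\mu[\xi]\le8(16\delta^2+\delta^2)+48\delta^2=184\,\delta^2,
\qquad
\mathbb E_\mu[q\tau]\ge-\delta^2. \tag{8}
$$

Also $|\delta f_i|\le1/4$, so Lemma 4 applies to each example with $\phi=\delta f_i$.

#### 2.2.1 The discarded weight

**Lemma 5.** *At termination, $\frac1n\sum_i(1-\omega_i)\le4\epsilon$.*

*Proof.* By (8), step 3 removes mass at most $185\delta^2$ per round, including rounding. Over all rounds this is at most

$$
185\,\delta^2K=370\,\Lambda J\delta\le\epsilon. \tag{9}
$$

Let $W$ be the total mass removed by step 4. By (M2), at all times $\|\mathbf w\|\le7K\delta/\zeta=14\Lambda^2J/(\gamma\epsilon)$. Hence every $s_i$ is at most $S:=16\Lambda^2J/(\gamma\epsilon)$. Using $2/(\gamma\epsilon)\le2^J$ and $J\le2^J$, we get $S\le5000\cdot256^J$, and so $\ln S\le10J$.

Define $\bar\ell:=\ell+\ln S$ and $\Psi:=\mathbb E_\mu[\bar\ell(t)]$. Throughout the run, $\bar\ell(t_i)\ge2t_i^-\ge0$. Initially $\Psi\le2/\epsilon+10J\le6J/\epsilon$. By (6) and (8),

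$$
\mathbb E_\mu\bigl[(1-\xi)^+\,\bar\ell(t')\bigr]
\le\Psi+\Lambda\,\mathbb E_\mu[q(\xi-\tau)]
\le\Psi+185\,\Lambda\delta^2 .
$$

Rounding the weights down can only decrease the potential. Step 4 decreases it by at least $\Lambda-1$ times the mass removed. Since $\Psi\ge0$ at termination, (9) implies

$$
(\Lambda-1)W\le\frac{6J}{\epsilon}+\Lambda\epsilon .
$$

As $\Lambda-1\ge\Lambda/2$, we obtain $W\le0.12\,\epsilon+2\epsilon\le3\epsilon$. Adding (9) proves the claim. ∎

#### 2.2.2 The error on the remaining weight

**Lemma 6.** *At termination, $\frac1n\sum_{i:\langle\mathbf a_i,\mathbf w\rangle\le0}\omega_i\le\mathrm{OPT}_\gamma+4\epsilon$.*

*Proof.* Let $\mathbf u$ attain the minimum in (2). Put $m_i:=\langle\mathbf a_i,\mathbf u\rangle/\gamma$ and $M:=\frac1n\sum_im_i^-$, so that $M\le\mathrm{OPT}_\gamma\le1$. We track the following potential, which the algorithm does not know:

$$
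\Gamma:=\mathbb E_\mu\bigl[p(t)\,m^++p(-t)\,m^-\bigr].
$$

All of its terms are nonnegative, and $\omega_i'\le\omega_i(1-\xi_i)^+$. Therefore (5) gives

$$
\Gamma'\le\Gamma-\delta\,\mathbb E_\mu[fm/s]. \tag{10}
$$

Since $\langle\mathbf c_i,\mathbf u\rangle=\gamma m_i/s_i$, dividing (M3) by $\gamma$ yields

$$
\mathbb E_\mu[fm/s]\ge\frac1\Lambda\Bigl(\mathbb E_\mu[p(t)m]-\epsilon\,\mathbb E_\mu\bigl[|m|/s\bigr]-\epsilon\Bigr).
$$

By (4), we have $\mathbb E_\mu[p(t)m]=\Gamma-2\,\mathbb E_\mu[m^-]\ge\Gamma-2M$ and $\mathbb E_\mu[|m|/s]\le\Gamma$. Substituting into (10),

$$
\Gamma'\le(1-\alpha)\,\Gamma+\alpha\,\frac{2M+\epsilon}{1-\epsilon},
\qquad\text{where}\quad\alpha:=\frac{\delta(1-\epsilon)}\Lambda .
$$

Initially $\Gamma\le2/\gamma$, and $\alpha K\ge J$. Hence at termination

$$
\Gamma\le\frac2\gamma e^{-J}+(2M+\epsilon)(1+2\epsilon)\le2M+7\epsilon. \tag{11}
$$

If $\langle\mathbf a_i,\mathbf w\rangle\le0$, then $t_i\le-1/\epsilon$, and so $2-\epsilon\le p(t_i)\le2$. Using $1\le m_i^++(1-m_i^+)^+$, every such example satisfies

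$$
1\le\frac\epsilon2+\frac{p(t_i)}2\le\frac\epsilon2+\frac{p(t_i)\,m_i^+}2+(1-m_i^+)^+ .
$$

Multiply by $\omega_i/n$, sum over these examples, and apply (11). Their total mass is at most

$$
4\epsilon+M+\frac1n\sum_i(1-m_i^+)^+ .
$$

This equals $4\epsilon+\mathrm{OPT}_\gamma$, because $m^-+(1-m^+)^+=(1-m)^+$ for every real $m$. ∎

Together, Lemmas 5 and 6 show that the output satisfies

$$
\mathrm{err}(\mathbf w)\le\mathrm{OPT}_\gamma+8\epsilon. \tag{12}
$$

## 3 Matching the Moments Efficiently

It remains to prove Proposition 3. In this section $C,\nu,\eta,\zeta$ are arbitrary parameters as in its statement. Let $\mathbf b:=\mathbb E_\mu[q\,\mathbf c]$ and $\Sigma:=\mathbb E_\mu[\mathbf c\mathbf c^\top]$, and set

$$
H:=3C^2\bigl\lceil\min\{\zeta^{-2/5},\nu^{1/3}\}\bigr\rceil,\qquad
N:=\frac{2H\lceil\log_2(2\nu)\rceil}{\eta},\qquad
\rho:=\frac{\zeta^2}{18},
$$

$$
\lambda:=\frac1{(2NC^2)^2},\qquad P:=\Bigl(I+\frac\Sigma\lambda\Bigr)^{-1}.
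$$

Since $I\preceq P^{-1}$ and $\Sigma\preceq\lambda P^{-1}$, we have

$$
P\preceq I,\qquad P\Sigma P\preceq\lambda P. \tag{13}
$$

### 3.1 Reweighted Least Squares

We maintain *resistances* $r_i$, initially $1$, and repeat the following iteration.

1. Compute $\mathbf v:=\bigl(\mathbb E_\mu[\mathbf c\mathbf c^\top/r]+\rho I\bigr)^{-1}\mathbf b$ and $h_i:=\langle\mathbf c_i,\mathbf v\rangle/r_i$. Let $\hat h_i$ be $h_i$ clipped to $[-C,C]$.
2. Compute $\Delta:=\mathbb E_\mu\bigl[r\,|h|\,(|h|-C)^+\bigr]$. Call the iteration *good* if $\Delta\le2/N$.
3. Define the *spikes* by $\sigma_i:=h_i-\hat h_i$ if the iteration is good and $|h_i|>H$, and $\sigma_i:=0$ otherwise. Let $\mathbf g:=\mathbb E_\mu[\sigma\,\mathbf c]$.
4. Replace $r_i$ by the following quantity, rounded up to a multiple of $1/(2NC^2)$:

$$
r_i\max\Bigl\{1,\frac{|h_i|}C\Bigr\}+NH\,\bigl|\mathbf c_i^\top P\mathbf g\bigr|. \tag{14}
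$$

We stop after $N$ good iterations. The output is the average $\bar{\mathbf v}$ of the vectors $\mathbf v$ and the average $f$ of the clipped values $\hat h$, both taken over the good iterations.

The first term of (14) penalizes the examples on which $h$ was too large. The second term is the new one. It penalizes every example that is correlated with the moment vector of the spikes, whether or not that example has spiked.

Since $|\sigma_i|=|h_i|-C$ and $|h_i|>H$ wherever $\sigma_i\ne0$, every iteration satisfies

$$
\mathbb E_\mu\bigl[r|\sigma|\bigr]\le\frac\Delta H,
\qquad
\|\mathbf g\|_P\le\|\mathbf g\|\le\mathbb E_\mu|\sigma|\le\frac2{NH}. \tag{15}
$$

The last inequality uses $r_i\ge1$ and the fact that $\sigma$ vanishes unless the iteration is good.

### 3.2 The Energy

Define

$$
\mathcal E(r):=\max_{\mathbf y\in\mathbb R^d}\Bigl\{2\langle\mathbf b,\mathbf y\rangle-\mathbb E_\mu\bigl[\langle\mathbf c,\mathbf y\rangle^2/r\bigr]-\rho\|\mathbf y\|^2\Bigr\}.
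$$

The maximizer is the vector $\mathbf v$ of step 1. Its optimality condition is

$$
\mathbf b=\mathbb E_\mu[h\,\mathbf c]+\rho\mathbf v. \tag{16}
$$

Moreover, $2q_ix-x^2/r_i\le q_i^2r_i\le r_i$ for every real $x$. Therefore

$$
0\le\mathcal E(r)=\langle\mathbf b,\mathbf v\rangle=\mathbb E_\mu[rh^2]+\rho\|\mathbf v\|^2\le\mathbb E_\mu[r]. \tag{17}
$$

From now on a superscript $(k)$ marks the quantities used in iteration $k$.

**Lemma 7.** *The procedure stops within $2N$ iterations, and $\sum_k\Delta^{(k)}\le2$. At all times, including after the last update,*

$$
\mathbb E_\mu[r-1]\le4/C^2,\qquad \mathcal E(r)\le\mathbb E_\mu[r]\le2,\qquad r_i\le2\nu .
$$

*Proof.* Let $r'$ be the updated resistances. Taking $\mathbf y=\mathbf v$ in the definition of $\mathcal E(r')$, and using $r_i'\ge r_i\max\{1,|h_i|/C\}$, gives

$$
\mathcal E(r')-\mathcal E(r)\ge\mathbb E_\mu\bigl[rh^2(1-r/r')\bigr]\ge\Delta. \tag{18}
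$$

Three things increase $\mathbb E_\mu[r]$.

- The first term of (14) adds $\frac1C\,\mathbb E_\mu[r(|h|-C)^+]\le\Delta/C^2$.
- The second term is nonzero only in good iterations, of which there are at most $N$. By Cauchy–Schwarz, (13) and (15), each of them adds at most
$$NH\sqrt{\mathbf g^\top P\Sigma P\mathbf g}\le NH\sqrt\lambda\,\|\mathbf g\|_P\le2\sqrt\lambda=\frac1{NC^2}.$$
- Rounding adds at most $1/(2NC^2)$ per iteration.

Let $R$ be the value of $\mathbb E_\mu[r-1]$ after $T\le2N$ iterations. These bounds, together with (17) and (18), give

$$
C^2R\le2+\sum_{k\le T}\Delta^{(k)},\qquad \sum_{k\le T}\Delta^{(k)}\le1+R .
$$

Hence $R\le3/(C^2-1)\le4/C^2\le1$ and $\sum_{k\le T}\Delta^{(k)}\le2$. An iteration that is not good has $\Delta>2/N$, so fewer than $N$ of these $T$ iterations fail to be good. The procedure therefore stops within $2N$ iterations. Finally, $r_i/\nu\le\mu_ir_i\le\mathbb E_\mu[r]\le1+R\le2$. ∎

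Lemma 7 gives the number of inversions claimed in Proposition 3.

It also gives (M1) and (M2). By (17), every iteration satisfies

$$
\mathbb E_\mu[\hat h^2]\le\mathbb E_\mu[rh^2]\le2,\qquad
\mathbb E_\mu[q\langle\mathbf c,\mathbf v\rangle]=\langle\mathbf b,\mathbf v\rangle\ge0,\qquad
\|\mathbf v\|\le\sqrt{2/\rho}=\frac6\zeta .
$$

Next, $\langle\mathbf c_i,\mathbf v\rangle=r_ih_i$ and $(|h_i|-C)^+\le h_i^2/(4C)$. Hence

$$
\begin{aligned}
\mathbb E_\mu\bigl|\langle\mathbf c,\mathbf v\rangle-\hat h\bigr|
&\le\mathbb E_\mu\bigl[(r-1)|h|\bigr]+\frac{\mathbb E_\mu[h^2]}{4C}\\
&\le\sqrt{\mathbb E_\mu[r-1]\;\mathbb E_\mu[rh^2]}+\frac1{2C}
\ \le\ \frac{\sqrt8+1/2}{C}\ \le\ \frac4C .
\end{aligned}
$$

By convexity, all four inequalities pass to the averages $\bar{\mathbf v}$ and $f$.

### 3.3 The Clipping Error

We turn to (M3). Let $\mathbf G:=\sum_k\mathbf g^{(k)}$, and let $o_i$ be the average over the good iterations of $(h_i-\hat h_i)\,\mathbf 1\{|h_i|\le H\}$. Averaging (16) over the good iterations gives

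$$
\mathbb E_\mu[(q-f)\,\mathbf c]=\rho\bar{\mathbf v}+\mathbb E_\mu[o\,\mathbf c]+\frac{\mathbf G}N. \tag{19}
$$

Fix $\|\mathbf u\|\le1$ and write $X:=\mathbb E_\mu|\langle\mathbf c,\mathbf u\rangle|$. We bound the inner product of $\mathbf u$ with each of the three terms.

The first term has norm at most $6\rho/\zeta=\zeta/3$.

For the second, suppose that $C<|h_i|\le H$ in some iteration. Since $1-1/x\le\ln x$,

$$
|h_i-\hat h_i|=|h_i|-C\le|h_i|\ln\frac{|h_i|}C\le H\ln\frac{r_i'}{r_i}.
$$

Resistances never decrease and stay in $[1,2\nu]$. Summing over iterations gives $|o_i|\le H\ln(2\nu)/N\le\eta/2$. So the second term contributes at most $\eta X/2$.

The next lemma bounds the third term.

**Lemma 8.** $|\langle\mathbf G,\mathbf u\rangle|/N\le\eta X/2+2\zeta/3$.

*Proof.* First suppose that $\nu^{1/3}\le\zeta^{-2/5}$. Then $H^3\ge2\nu$. If $|h_i|>H$ for some $i$, then, because $H\ge2C$ and $N\ge2H$,

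$$
\Delta\ge\frac{|h_i|(|h_i|-C)}\nu>\frac{H^2}{2\nu}\ge\frac2N .
$$

So good iterations have no spikes, and $\mathbf G=\mathbf 0$.

Otherwise $H\ge3C^2\zeta^{-2/5}$. Let $\mathbf G^{(k)}:=\sum_{j<k}\mathbf g^{(j)}$. The second term of (14) guarantees that

$$
r_i^{(k)}\ge NH\sum_{j<k}\bigl|\mathbf c_i^\top P\mathbf g^{(j)}\bigr|\ge NH\,\bigl|\mathbf c_i^\top P\mathbf G^{(k)}\bigr| .
$$

Together with (15), this bounds the correlation of each new error with the accumulated error:

$$
\mathbf g^{(k)\top}P\,\mathbf G^{(k)}
=\mathbb E_\mu\bigl[\sigma^{(k)}\,\mathbf c^\top P\mathbf G^{(k)}\bigr]
\le\frac{\mathbb E_\mu\bigl[r^{(k)}|\sigma^{(k)}|\bigr]}{NH}
\le\frac{\Delta^{(k)}}{NH^2}.
$$

At most $N$ of the vectors $\mathbf g^{(k)}$ are nonzero. Expanding the square and using (15) and Lemma 7,

$$
\|\mathbf G\|_P^2=\sum_k\|\mathbf g^{(k)}\|_P^2+2\sum_k\mathbf g^{(k)\top}P\,\mathbf G^{(k)}
\le\frac4{NH^2}+\frac4{NH^2}. \tag{20}
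$$

Thus $\theta:=\|\mathbf G\|_P/N$ satisfies $\theta^2\le8/(N^3H^2)$.

Since $|\langle\mathbf c_i,\mathbf u\rangle|\le1$, we have $\mathbf u^\top\Sigma\mathbf u\le X$, and so $\mathbf u^\top P^{-1}\mathbf u\le1+X/\lambda$. Cauchy–Schwarz and the AM–GM inequality now give

$$
\frac{|\langle\mathbf G,\mathbf u\rangle|}N
\le\theta\sqrt{1+X/\lambda}
\le\theta+\theta\sqrt{X/\lambda}
\le\theta+\frac{\eta X}2+\frac{\theta^2}{2\eta\lambda}.
$$

Finally, from $N\ge\eta N\ge2H$ and $H\ge3C^2\zeta^{-2/5}$,

$$
\theta\le H^{-5/2}\le\frac\zeta3,
\qquad
\frac{\theta^2}{2\eta\lambda}\le\frac{16C^4}{\eta NH^2}\le\frac{8C^4}{H^3}\le\frac\zeta3 .
$$

This proves the lemma. ∎

The three contributions to (19) sum to at most $\eta X+\zeta$. This is (M3), and the proof of Proposition 3 is complete.

### 3.4 Alternatives

Two simpler designs show where the exponent comes from. Without the second term of (14), our only bound on $\mathbf G$ would be the triangle inequality, $\|\mathbf G\|/N\le2/(NH)$. Since $N$ and $H$ have the same polynomial order in $1/\zeta$, this would require $H$ of order $\zeta^{-1/2}$. Inequality (20) says that the errors add up as if they were orthogonal. It saves a factor of order $\sqrt N$ and leads to $\zeta^{-2/5}$.

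If we kept the second term but replaced $P$ by the identity, our bound on its cost in Lemma 7 would grow from $1/C^2$ to $2N$. Whitening removes this cost. In exchange it lengthens $\mathbf u$, but only when $X$ is large, and then the relative error allowed in (M3) absorbs the increase.

## 4 Parallel Time and Generalization

We use the following standard fact. Iterated sums and products of rationals, comparisons, rounding, and inverses of nonsingular rational matrices can be computed exactly in time polylogarithmic in the total input length, with polynomially many processors (Csanky, 1976; Borodin et al., 1983; Beame et al., 1986).

**Proof of Theorem 1.** Run the learner with $\epsilon/8$ in place of $\epsilon$. The error bound is (12). By (7) and Proposition 3, the total number of inner iterations over the $K$ rounds is

$$
\min\{\gamma^{-2/5},n^{1/3}\}\cdot\mathrm{poly}(J,1/\epsilon)\cdot\log(2n).
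$$

It remains to check that the numbers stay short. Apart from the data and the parameters, each inner iteration is determined by $\mathbf w$, $\omega$ and $r$:

- The coordinates of $\mathbf w$ are multiples of $\delta^2/d$ of magnitude at most $S$.
- The weights $\omega_i$ are multiples of $\delta^2$ in $[0,1]$.
- The resistances are multiples of $1/(2NC^2)$ in $[1,2\nu]$.

Each of these numbers has $O(\log(nd/(\gamma\epsilon)))$ bits. Starting from them, an iteration applies a constant number of layers of the operations listed above, so all intermediate values have polynomial length. The same holds for averaging the $N$ stored iterates and for steps 2–4 of a round. Each iteration and each round update therefore takes polylogarithmic time on polynomially many processors. ∎

**Proof of Corollary 2(a).** The sets $\{\mathbf a:\langle\mathbf a,\mathbf w\rangle\le0\}$ have VC dimension at most $d$. Hence a sample of size $n=O(d/\epsilon^2)$ satisfies $\mathbb E\sup_{\mathbf w}|\mathrm{err}_{\mathcal D}(\mathbf w)-\mathrm{err}(\mathbf w)|\le\epsilon$ (Devroye & Lugosi, 2001). Evaluating (2) at a population minimizer shows that $\mathbb E[\mathrm{OPT}_\gamma]\le\mathrm{OPT}_\gamma(\mathcal D)$. So the output of Theorem 1 has expected error at most $\mathrm{OPT}_\gamma(\mathcal D)+2\epsilon$.

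By Markov's inequality, its error is at most $\mathrm{OPT}_\gamma(\mathcal D)+3\epsilon$ with probability at least $\epsilon/4$. Run $\lceil4\epsilon^{-1}\ln(2/\beta)\rceil$ independent copies in parallel, and select the best on $O(\epsilon^{-2}\log(1/(\epsilon\beta)))$ fresh examples. By Hoeffding's inequality and a union bound, the selected vector has error at most $\mathrm{OPT}_\gamma(\mathcal D)+4\epsilon$ with probability $1-\beta$. Rescaling $\epsilon$ finishes the proof. ∎

**Proof of Corollary 2(b).** As in Long and Servedio (2013), we boost a learner of constant accuracy. Draw $n\ge2$ examples and give each weight one. In each of $T:=\lceil7\ln n\rceil$ rounds, apply part (a) to the weighted sample with accuracy $1/4$ and failure probability $\beta/(2T)$. Then triple the weight of every example on which the resulting halfspace errs.

If no round fails, the final total weight is at most $n(3/2)^T<3^{T/2}$. Every example is then misclassified by fewer than half of the halfspaces, so their majority vote is consistent with the sample.

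Such votes form a class of VC dimension $V=O(dT\log T)$ (Baum & Haussler, 1989). With probability $1-\beta/2$, every consistent member of the class has error at most $\epsilon$, provided $n$ exceeds a constant times $\epsilon^{-1}(V\log(1/\epsilon)+\log(2/\beta))$ (Blumer et al., 1989). Since $V$ is polylogarithmic in $n$, a polynomial sample size meets this condition. ∎

## 5 Conclusion and Discussion

With polynomially many processors, a halfspace meeting the soft-margin guarantee can be found in time $\tilde O(\min\{\gamma^{-2/5},d^{1/3}\})$ at any constant accuracy. The algorithm sees only the vectors $\mathbf a_i$, so it also applies to bipartite ranking. When run on the half-differences of positive and negative examples, it returns a linear scorer whose fraction of misordered pairs is at most the best pairwise hinge loss plus $\epsilon$. For constant $\epsilon$ the time is again $\tilde O(\gamma^{-2/5})$.

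The guarantee concerns classification error. The output can have a large hinge loss on the discarded examples, so we do not obtain a faster method for minimizing (2) or for solving linear programs exactly. The polynomial in $1/\epsilon$ and $\log(1/\gamma)$ has high degree, and we have not tried to optimize it or the processor count. In particular, the dimension bound is an improvement over interior point methods when $\log(1/\gamma)=d^{o(1)}$, but not for exponentially small margins.

We prove no lower bound. We leave open whether $2/5$ is the best exponent for learners that output a halfspace, and whether some learner achieves polylogarithmic time with polynomially many processors.

## References

- Baum, E., & Haussler, D. (1989). What size net gives valid generalization? *Neural Computation*.
- Beame, P., Cook, S., & Hoover, H. J. (1986). Log depth circuits for division and related problems. *SIAM J. Computing*.
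- Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*.
- Borodin, A., Cook, S., & Pippenger, N. (1983). Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Information and Control*.
- Bullins, B. (2020). Highly smooth minimization of non-smooth problems. *COLT*.
- Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., & Tian, K. (2020). Acceleration with a ball optimization oracle. *NeurIPS*.
- Cesa-Bianchi, N., Conconi, A., & Gentile, C. (2005). A second-order Perceptron algorithm. *SIAM J. Computing*.
- Chin, H. H., Mądry, A., Miller, G., & Peng, R. (2013). Runtime guarantees for regression problems. *ITCS*.
- Christiano, P., Kelner, J., Mądry, A., Spielman, D., & Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*.
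- Csanky, L. (1976). Fast parallel matrix inversion algorithms. *SIAM J. Computing*.
- De, A., Diakonikolas, I., Feldman, V., & Servedio, R. (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*.
- Devroye, L., & Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Ene, A., & Vladu, A. (2019). Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. *ICML*. arXiv:1902.06391.
- Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*.
- Kamp, M., Boley, M., Missura, O., & Gärtner, T. (2017). Effective parallelisation for machine learning. *NIPS*. arXiv:1810.03530.
- Karmarkar, I., O'Carroll, L., & Sidford, A. (2026a). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- Karmarkar, I., O'Carroll, L., & Sidford, A. (2026b). Fast, parallel, query-efficient binary classification. arXiv:2607.04062.
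- Kornowski, G., & Shamir, O. (2025). The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria. *COLT*.
- Lee, Y. T., & Sidford, A. (2014). Path finding methods for linear programming. *FOCS*.
- Long, P., & Servedio, R. (2013). Algorithms and hardness results for parallel large margin learning. *JMLR*, 14, 3105–3128.
- Mądry, A. (2016). Computing maximum flow with augmenting electrical flows. *FOCS*.
- Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*.
- Novikoff, A. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- Wu, W., & Fang, C. (2026). Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
- Zhang, X., Saha, A., & Vishwanathan, S. V. N. (2011). Smoothing multivariate performance measures. *UAI*. arXiv:1202.3776.

## A The Error of One Step

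We prove Lemma 4. Write $D:=|\tau-\phi|$, so that $\xi=8D+24\phi^2$.

Suppose first that $\xi\ge1$. Then $\kappa=0$. By (4), both right-hand sides in (5) are at least $3/(4s)$. Also $|\tau|\le\frac14+\frac\xi8\le\xi$, so the right-hand side of (6) is nonnegative.

Now suppose that $\xi<1$. Then $D<1/8$, and hence

$$
|\tau|\le\frac12,\qquad \tau^2\le2D^2+2\phi^2\le\frac D4+2\phi^2. \tag{21}
$$

Every $x$ between $t$ and $t'$ satisfies $s/2\le1+|x|\le3s/2$. On this interval $p'$ is Lipschitz with constant $16/s^3$, and $\ell''\le4/s^2$.

The first of these facts gives $|p(t')-p(t)+\tau/s|\le8\tau^2/s$. Combining it with (21) and (4),

$$
\Bigl|p(t')-\Bigl(p(t)-\frac\phi s\Bigr)\Bigr|
\le\frac{D+8\tau^2}s
\le\frac{3D+16\phi^2}s
\le\frac{2\xi}{3s}
\le\xi\,\min\{p(t'),p(-t')\}.
$$

Since $p(x)+p(-x)=2$, the left-hand side also equals $|p(-t')-(p(-t)+\phi/s)|$. Both inequalities in (5) follow.

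The second fact gives $\ell(t')-\ell(t)\le-s\,p(t)\,\tau+2\tau^2$. By (21), $2\tau^2\le\xi/6$. Multiplying by $\kappa=1-\xi$ and using $|\tau|\le1/2$ and $s\,p(t)\ge1$,

$$
\kappa\bigl(\ell(t')-\ell(t)\bigr)
\le-s\,p(t)\,\tau+\frac{s\,p(t)\,\xi}2+\frac\xi6
\le s\,p(t)\,(\xi-\tau).
$$

This is (6). ∎
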